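\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\gain}{\mathtt{gain}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\dist}{\mathtt{dist}}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp Bounds for Deterministic $k$-Median Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{metric $k$-median} problem asks for $k$ centers in an $n$-point metric space that minimize the total distance from the points to their nearest centers. Costa and Farokhnejad [ICALP'25] computed an $O(\log(n/k))$-approximation deterministically in near-optimal $\tilde O(nk)$ time. They also proved that $\tilde O(nk)$ distance queries force a ratio of $\Omega(\log n/(\log k+\log\log n))$.

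We close this gap and go on to study the constant factor. In $\tilde O(nk)$ \textbf{time}, we obtain the ratio $4\log n/(\log k+\log\log n)+9$. With $\tilde O(nk)$ \textbf{queries} and $k\ge2$, we obtain $2\lceil\log n/\log k\rceil+\epsilon$. The latter bound is sharp: for $k=\lceil n^\alpha\rceil$ with $0<\alpha<1$, \emph{the approximation threshold of deterministic algorithms with $\tilde O(nk)$ queries is exactly $2\lceil1/\alpha\rceil$}. For $k$-means it is exactly $4\lceil1/\alpha\rceil^2$.

The algorithm that reaches the threshold needs exponential time. Whether the leading constant of the fast algorithm can be lowered from $4$ to $2$ remains open.
\end{abstract}

\section{Introduction}

In center-based clustering, a dataset is summarized by a few of its own elements. The input is a weighted metric space $(V,w,d)$ with $n$ points, whose distances are available through queries, together with an integer $k$. The \emph{$k$-median} problem asks for a set $S\subseteq V$ of at most $k$ centers that minimizes $\cost(S):=\sum_{x\in V}w(x)\,d(x,S)$.

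\para{The State of the Art for $k$-Median.}
With randomness, a constant approximation can be found in $\tilde O(nk)$ time, and $\Omega(nk)$ time is needed in general \cite{MP02}.\footnote{The notation $\tilde O(\cdot)$ suppresses factors polylogarithmic in $n$ and in the aspect ratio $\Delta$.} Without randomness, a constant approximation can be found in $\tilde O(n^2)$ time \cite{MP03}.

\para{Deterministic Algorithms for $k$-Median.}
Guha et al.\ \cite{GMMO00} reached $\tilde O(nk)$ time deterministically with a polylogarithmic ratio. Costa and Farokhnejad \cite{CF25} lowered the ratio to $O(\log(n/k))$, which is the best published bound that we know of. Their lower bound of $\Omega(\log n/(\log k+\log\log n))$ counts only queries. Even for queries the gap is wide: at $k=\sqrt n$, these results place the best ratio between a constant and $O(\log n)$.

Much more is known for one center. With $O(n^{1+\alpha})$ queries, the best deterministic ratio for $1$-median is exactly $2\lceil1/\alpha\rceil$ \cite{Wu14,Cha15,Cha18}. This suggests a precise form of the main question of \cite{CF25}.

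\begin{question}\label{q}
Which approximation ratio, including its constant factor, can a deterministic $k$-median algorithm achieve with $\tilde O(nk)$ time or queries?
\end{question}

\subsection{Our Results}

Our first result improves the main theorem of \cite{CF25} at the same running time.

\begin{theorem}\label{thm:time}
In $\tilde O(nk)$ time, one can deterministically compute a $k$-median solution with approximation ratio at most
\[ \frac{4\log n}{\log k+\log\log n}+9. \]
\end{theorem}

This ratio is at most $4\log(n/k)/(\log k+\log\log n)+13$, and it matches the order of the lower bound of \cite{CF25} for every $k$. Our main result halves the leading constant when only queries are counted. We state it for a general budget of about $D$ queries per point.

\begin{theorem}\label{thm:query}
Let $D$ be an integer with $\max(k,2)\le D\le n$, and let $0<\epsilon\le1$. With $\tilde O(nD/\epsilon)$ queries (and exponential time), one can deterministically compute a $(2\lceil\log_Dn\rceil+\epsilon)$-approximation to $k$-median.
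\end{theorem}

Thus, once the budget reaches $nk$, we can guarantee for $k$ centers the ratio that is optimal for a single center. To confirm that this is sharp, we adapt Chang's lower bound \cite{Cha18}, which treats $k=1$ and constant $h$.

\begin{theorem}\label{thm:lower}
Let $h\ge2$ be an integer, $D\ge1$, $0<\epsilon\le1$ and $k\le n/2$, and suppose that $n\ge(560h^4/\epsilon)^hD^{h-1}$. Then no deterministic $k$-median algorithm with at most $nD$ queries has ratio below $2h-\epsilon$. This holds even for unit weights and $\Delta\le2n^3$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Consider deterministic $k$-median algorithms with $\tilde O(nk)$ queries.
\begin{enumerate}
\item If $k=\lceil n^\alpha\rceil$ for a constant $0<\alpha<1$, the infimum of their ratios is exactly $2\lceil1/\alpha\rceil$.
\item If $k=n^{o(1)}$ and $k=(\log n)^{\omega(1)}$, their best ratio is $(2\pm o(1))\log n/\log k$.
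\end{enumerate}
\end{corollary}

For example, the threshold at $k=\sqrt n$ is $4$. For polylogarithmic $k$ there is no constant to determine, since it depends on the factors hidden in $\tilde O(nk)$. Corollary~\ref{cor:exact} answers Question~\ref{q} for queries in both of its ranges. For running time our answer is not exact: in these ranges, the leading constant in Theorem~\ref{thm:time} is twice that of the lower bound.

\para{Our Results for $k$-Means.}
The $k$-means objective is $\sum_xw(x)\,d(x,S)^2$. Here \cite{CF25} achieve the ratio $O(\log^2(n/k))$ in $\tilde O(nk)$ time.

\begin{theorem}\label{thm:means}
For $k$-means, Theorems~\ref{thm:time}, \ref{thm:query} and~\ref{thm:lower} hold with the respective ratios
\[ \Big(\frac{4\log n}{\log k+\log\log n}+19\Big)^2,\qquad (2\lceil\log_Dn\rceil+\epsilon)^2,\qquad 4h^2-\epsilon. \]
In particular, the threshold for $k=\lceil n^\alpha\rceil$ and $\tilde O(nk)$ queries is $4\lceil1/\alpha\rceil^2$.
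\end{theorem}

\subsection{Related Work}

Narayanan \cite{Nar18} studied similar tradeoffs for deterministic $1$-center with outliers. Forster et al.\ \cite{FNRS26} recently gave a deterministic $\mathrm{poly}(t)$-approximation for $k$-median on $m$-edge graphs in $\tilde O(tmn^{1/t})$ time. A general metric has $m=\Theta(n^2)$, so their result concerns a different regime. Bhattacharya et al.\ \cite{BCGLP24} introduced \emph{restricted} $k$-median, where the centers must come from a given set, and solved it by randomized local search.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the ideas. Sections~\ref{sec:lists} and~\ref{sec:restr} develop two subroutines, which Section~\ref{sec:alg} assembles into our algorithms. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:means} treats $k$-means.

\section{Preliminaries}\label{sec:prelim}

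We assume $n\ge4$ and $1\le k\le n$. Logarithms are binary unless a base is shown. Weights are arbitrary nonnegative numbers, and a distance query or arithmetic operation takes unit time. The aspect ratio $\Delta$ is the largest distance divided by the smallest nonzero one.

For the analysis, fix an optimal solution $S^\star$ of size $k$ and cost $\OPT$. Let $\{V_o\}_{o\in S^\star}$ be the partition of $V$ into its clusters, and put $r(x):=d(x,S^\star)$. An \emph{assignment} is a map $\phi:V\to V$. Its centers are $\phi(V)$, and $\cost(\phi):=\sum_xw(x)\,d(x,\phi(x))$. We write $a^+:=\max(a,0)$.

\para{The Projection Lemma.}
We need the following pointwise form of a standard inequality \cite{GT08,CF25}.

\begin{lemma}\label{lem:proj}
If $x\in V_o$ and $d(o,y)\le d(o,z)$, then $d(x,y)\le d(x,z)+2r(x)$. In particular, a point $y$ of a set $X$ that is nearest to $o$ satisfies $d(x,y)\le d(x,X)+2r(x)$.
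\end{lemma}

\begin{proof}
We have $d(x,y)\le r(x)+d(o,y)\le r(x)+d(o,z)\le2r(x)+d(x,z)$.
\end{proof}

\para{Two Known Tools.}
Only the fast algorithm uses the next two results. The first is the guarantee of the reverse greedy algorithm.

\begin{theorem}[{\cite[Theorem 4.1]{CF25}}]\label{thm:greedy}
Given $X\subseteq V$ with $|X|\ge k$, a set $S\subseteq X$ of size $k$ with $\cost(S)\le\cost(X)+O(\log n)\OPT$ can be found deterministically in $\tilde O(n|X|)$ time.
\end{theorem}

The second is the explicit constant-error disperser of Ta-Shma, Umans and Zuckerman, whose seed length and entropy loss are both $O(\log\log m)$.

\begin{theorem}[\cite{TUZ07}]\label{thm:disp}
For all integers $1\le a\le m$, there is a bipartite graph with $m$ left vertices, left degree at most $\polylog m$, and $M\ge a/\polylog m$ right vertices, in which every set of $a$ left vertices has at least $7M/8$ neighbors. The neighbors of a left vertex can be listed deterministically in $\polylog m$ time.
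\end{theorem}

A graph is \emph{$a$-expanding} if any two disjoint sets of $a$ vertices are joined by an edge. We obtain such graphs by the construction of Wigderson and Zuckerman \cite{WZ99}.

\begin{corollary}\label{cor:exp}
For $1\le a\le m\le n$, an $a$-expanding graph on $m$ vertices with maximum degree $\tilde O(m/a)$ can be built deterministically in $\tilde O(m^2/a)$ time.
\end{corollary}

\begin{proof}
Take the graph of Theorem~\ref{thm:disp} and delete the right vertices whose degree exceeds four times the average. At most $M/4$ are deleted, and the others have degree $\tilde O(m/a)$. Join two left vertices if they still have a common neighbor. Two sets of size $a$ had at least $3M/4$ common neighbors, so they keep one.
\end{proof}

\section{Technical Overview}\label{sec:overview}

\subsection{The Barrier in the Hierarchical Framework}

The algorithm of \cite{CF25} starts with every point as a center and thins out the centers level by level. By Lemma~\ref{lem:proj}, a level adds only $O(\OPT)$ to the cost. Removing all but a $1/b$ fraction of the centers in one level, however, would require comparing each point with about $kb$ of them. Within $\tilde O(nk)$ queries, this limits $b$ to a polylogarithm. To reach the threshold we need $b\approx k$, and each level may add only $(2+o(1))\OPT$. In particular, we cannot afford a preliminary sparsification that loses a constant factor.

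\subsection{Idea I: Thinning the Centers via Lists}

Suppose that every point $x$ knows about $b\log n$ current centers within distance $d(x,\phi(x))+2r(x)$. A hitting set for these lists then keeps about a $1/b$ fraction of the centers and adds at most $2\,\OPT$. Suitable centers are plentiful. Sort the points of an optimal cluster $V_o$ by the distance from $o$ to their current centers. By Lemma~\ref{lem:proj}, each point can use the center of any earlier point.

A blind search spends about $k$ queries per list entry. We reduce the total from $kb$ to about $k+b$ per point, by choosing queries so that each one either improves a list or rules out many possibilities for an overlooked cluster. A neighbors-of-neighbors search achieves the same guarantee in time about $k+b^2$ per point. These two bounds allow $b=k$ and $b=\sqrt k$, which explains the constants $2$ and $4$.

\subsection{Idea II: Extracting $k$ Centers with Additive Loss}

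The levels end with a set $X$ of $\tilde O(k)$ centers. The usual extraction of $k$ centers \cite{GMMO00} would multiply our ratio by a constant. Costa and Farokhnejad point out the difficulty of reaching $\cost(X)+O(\OPT)$ deterministically in $\tilde O(n|X|)$ time with exactly $k$ centers. We achieve this up to a factor $1+\epsilon$, using a local search that performs many swaps at once.

\section{Deterministic Algorithms for Building Lists}\label{sec:lists}

Let $P$ be a set of $m\le n$ items. Each ordered pair has a value $f(x,y)$, which is a distance of the metric and costs one query. We say that $x$ \emph{examines} $y$ when we query $f(x,y)$. Given a list size $s$, let $L(x)$ consist of the $s$ items of smallest value that $x$ has examined, and let $v(x):=\max_{y\in L(x)}f(x,y)$. Every item will begin by examining at least $s$ items. From then on $v(x)$ never increases, and
\begin{equation}\label{eq:few}
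\text{fewer than $s$ of the items $y$ examined by $x$ have } f(x,y)<v(x).
\end{equation}

Fix $0<\eta\le1/8$. We say that $y$ \emph{improves} $x$ if $(1+\eta)f(x,y)<v(x)$, whether or not $x$ has examined $y$. An \emph{improving chain} is a sequence of distinct items $x_1,\dots,x_\ell$ in which $x_i$ improves $x_j$ for all $i<j$. Put $\lambda:=6(\lceil\log n\rceil+2)$. The goal of this section is the next theorem.

\begin{theorem}\label{thm:lists}
Let $s\ge1$ and $\ell$ be integers with $\lambda s\le\ell\le m$. Lists of size $s$ that admit no improving chain of length $\ell$ can be computed deterministically with any one of the following:
\begin{enumerate}
\item[(a)] $\tilde O(m^2/\ell+ms/\eta)$ queries;
\item[(b)] $\tilde O(m^2/\ell+ms^2/\eta)$ time;
\item[(c)] $\tilde O(m^2s/\ell)$ time.
\end{enumerate}
\end{theorem}

Part (c) is immediate. Split $P$ evenly into $\lfloor(\ell-1)/s\rfloor$ blocks, whose sizes lie between $s$ and $O(ms/\ell)$, and let each item examine its whole block. By \eqref{eq:few}, an improving chain has at most $s$ items in each block.

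The other two parts share a bound on how often a list can improve.

\begin{claim}\label{cl:hits}
Fix $x$, and consider a sequence of events for distinct items $y$. Suppose that $y$ improves $x$ just before its event, and that $x$ has examined $y$ by the end of it. Then there are at most $s(1+\log_{1+\eta}\Delta)=\tilde O(s/\eta)$ events.
\end{claim}

\begin{proof}
Let $v_0$ be the value of $v(x)$ before some event. After this event and the next $s-1$, the item $x$ has examined $s$ items of value below $v_0/(1+\eta)$. Hence $v(x)<v_0/(1+\eta)$. Before every event, $v(x)$ is a nonzero distance, and any two such distances differ by a factor of at most $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lists}(a)}

We use the principle behind the halving algorithm of online learning \cite{Lit88}. A \emph{witness} is a pair $(W,T)$ of subsets of $P$, each of size $t:=\lfloor\ell/2\rfloor\ge2s$. It is \emph{alive} if $y$ improves $x$ for every queried pair $(x,y)\in W\times T$. Since the values $v(x)$ never increase, a dead witness stays dead.

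\begin{quote}
Let each item examine $s$ arbitrary items. While some witness is alive, query an unqueried pair $(x,y)$ that lies in $W\times T$ for as many alive witnesses $(W,T)$ as possible.
\end{quote}

By \eqref{eq:few}, an alive witness contains at least $t(t-s)\ge t^2/2$ unqueried pairs. The chosen pair therefore exists, and it lies in at least a $t^2/(2m^2)$ fraction of the alive witnesses.

Call the query a \emph{hit} if $y$ improved $x$ just before it, and a \emph{miss} otherwise. Claim~\ref{cl:hits} bounds the number of hits by $\tilde O(ms/\eta)$. A miss kills every witness that contains the pair. There are at most $m^{2t}$ witnesses, so the number of misses is at most
\[ 1+\frac{2m^2}{t^2}\cdot2t\ln m=\tilde O(m^2/\ell). \]
At the end no witness is alive. An improving chain of length $\ell$ would give an alive witness, with its first $t$ items as $T$ and its last $t$ items as $W$. So no such chain exists.\qed

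\subsection{Proof of Theorem~\ref{thm:lists}(b)}

Let $a:=\lfloor\ell/\lambda\rfloor\ge s$, and let $G$ be the $a$-expanding graph on $P$ from Corollary~\ref{cor:exp}. The algorithm resembles the neighbors-of-neighbors heuristic for nearest neighbor graphs \cite{DCL11}.

\begin{quote}
\textbf{Step 1.} Each $x$ examines its neighbors in $G$ and $s$ arbitrary items. Let $N(x)$ be a copy of $L(x)$ at this moment.

\textbf{Step 2.} For each $x$, repeat the following while possible. Take an item $y$ that $x$ has examined but not yet expanded, and that currently improves $x$. \emph{Expand} it by letting $x$ examine all of $N(y)$.
\end{quote}

By Claim~\ref{cl:hits}, each $x$ performs $\tilde O(s/\eta)$ expansions. If examined items are stored in balanced search trees, an expansion takes $\tilde O(s)$ time. This proves the time bound.

For correctness we use an expansion argument of the kind used for sorting in rounds \cite{Pip87}. Given a sequence of distinct vertices, call a path of $G$ \emph{descending} if it stays within the sequence and each step moves to an earlier vertex.

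\begin{claim}\label{cl:reach}
In every sequence of $\ell$ distinct vertices, some vertex reaches at least $a$ others by descending paths.
\end{claim}

\begin{proof}
Let $g:=\lceil\log a\rceil+1$. Since $6a(g+1)\le\ell$, the sequence contains consecutive blocks $B_0,\dots,B_g$ of $6a$ vertices each. Put $B'_0:=B_0$. For $i=1,\dots,g$, we find $B'_i\subseteq B_i$ with $|B'_i|\ge5a$ such that every $Z\subseteq B'_i$ with $|Z|\le a$ has at least $2|Z|$ neighbors in $B'_{i-1}$.

Write $\Gamma(Z)$ for the set of neighbors of $Z$ in $B'_{i-1}$. Let $Z_0$ be a largest subset of $B_i$ with $|Z_0|\le2a$ and $|\Gamma(Z_0)|\le2|Z_0|$. If $|Z_0|\ge a$, then fewer than $a$ vertices of $B'_{i-1}$ lie outside $\Gamma(Z_0)$. This gives $|\Gamma(Z_0)|>4a$, a contradiction. So $|Z_0|<a$, and we set $B'_i:=B_i\setminus Z_0$. For a nonempty $Z\subseteq B'_i$ with $|Z|\le a$, maximality gives $|\Gamma(Z\cup Z_0)|>2|Z|+2|Z_0|$. Hence $|\Gamma(Z)|>2|Z|$.

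By induction, any vertex of $B'_g$ reaches at least $\min(2^i,a)$ vertices of $B'_{g-i}$. Taking $i=g$ proves the claim.
\end{proof}

Suppose that $x_1,\dots,x_\ell$ is an improving chain at the end of the algorithm. If $i<j$ and $x_i,x_j$ are adjacent in $G$, then $x_i\in N(x_j)$. Indeed, $x_j$ examined $x_i$ in Step~1, and $f(x_j,x_i)$ is below the final value of $v(x_j)$, hence below its value after Step~1.

Now follow a descending path from any $x_j$. Its second vertex was examined by $x_j$ in Step~1. Every earlier chain item that $x_j$ examines improves $x_j$ until the end, so $x_j$ expands it. In doing so, $x_j$ examines the next vertex of the path. Thus $x_j$ examines all the other vertices that it reaches, and all of them improve it. By Claim~\ref{cl:reach}, some $x_j$ has at least $a\ge s$ such vertices, contradicting \eqref{eq:few}.\qed

\section{A Deterministic Algorithm for Restricted $k$-Median}\label{sec:restr}

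This section provides the final step of the fast algorithm.

\begin{theorem}\label{thm:restr}
Given a nonempty $X\subseteq V$ and $0<\epsilon\le1$, one can deterministically find, in time $\tilde O(n|X|)\cdot\mathrm{poly}(1/\epsilon)$, a set $S\subseteq X$ of at most $k$ centers with
\[ \cost(S)\le(1+\epsilon)\big(\cost(X)+10\,\OPT\big). \]
\end{theorem}

If $|X|\le k$, we return $X$. If $k=1$, the best point of $X$ suffices by Lemma~\ref{lem:proj}. So assume $2\le k<|X|$, and put $q:=\lceil20/\epsilon\rceil$.

\subsection{The Batched Local Search Algorithm}

We start from the solution $S$ of Theorem~\ref{thm:greedy} and perform $O(q\log(qn))$ rounds. In a round, let $y_1(x)$ and $y_2(x)$ be the nearest and second nearest centers of $S$ to $x$, and let $\delta_x:=d(x,S)$. For $y\in S$, let $\nu(y)$ be the nearest center in $S\setminus\{y\}$.

\para{Step 1: Coloring.}
Properly $3$-color the graph on $S$ with edges $\{y,\nu(y)\}$. This can be done greedily, since every subgraph has a vertex of degree at most $2$. Form a second graph on $S$ with an edge $\{y_1(x),y_2(x)\}$ of weight $w(x)\delta_x$ for each $x\in V$. Color it with $q$ colors, giving each vertex in turn the color that adds the least monochromatic weight. The \emph{color} of a center is the pair of its two colors.

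A point $x$ \emph{clashes} if $y_1(x)$ and $y_2(x)$ have the same color. The greedy choice ensures that
\begin{equation}\label{eq:clash}
\sum_{x\text{ clashes}}w(x)\delta_x\le\cost(S)/q.
\end{equation}
The \emph{backup} $\beta(x)$ is $\nu(y_1(x))$ if $x$ clashes, and $y_2(x)$ otherwise. Its color always differs from that of $y_1(x)$. For a clashing point,
\begin{equation}\label{eq:backup}
d(x,\beta(x))\le\delta_x+d(y_1(x),y_2(x))\le d(x,y_2(x))+2\delta_x.
\end{equation}

\para{Step 2: Gains and Losses.}
For $c\in X$, let $g(x,c)$ be $(\delta_x-d(x,c))^+$ rounded down to a multiple of $\delta_x/q$, or $0$ if $\delta_x=0$. Put $g(x,C):=\max_{c\in C}g(x,c)$ and $g(x,\varnothing):=0$. Define
\begin{align*}
\gain(C)&:=\sum_{x\in V}w(x)\,g(x,C),\\
\loss(y,c)&:=\sum_{x:\,y_1(x)=y}w(x)\big(\min\{d(x,c),d(x,\beta(x))\}-\delta_x\big)^+.
\end{align*}

\para{Step 3: Swapping.}
For each of the $3q$ color classes $F\subseteq S$, build a solution $S_F$ as follows.
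\begin{quote}
Set $C\leftarrow\varnothing$. For each $y\in F$ in turn, add to $C$ a point $c_y\in X$ that maximizes the \emph{score} $\gain(C\cup\{c_y\})-\gain(C)-2\,\loss(y,c_y)$. Let $S_F:=(S\setminus F)\cup C$.
\end{quote}
Replace $S$ by the cheapest $S_F$, padded to size $k$ with points of $X$. The device of doubling the loss comes from the cost-scaled greedy algorithm of \cite{NET21}.

\subsection{Analysis}

We use the test swaps of \cite{AGKMMP04,GT08}. For $o\in S^\star$, let $\pi(o)$ be its nearest point in $S$ and $\hat o$ its nearest point in $X$. Choose centers $y_o\in S$ so that each center is chosen at most twice, and $\pi(o')\ne y_o$ whenever $o'\ne o$. To do this, set $y_o:=y$ whenever $\pi^{-1}(y)=\{o\}$. If $j$ optimal centers remain, they have at most $j/2$ images. So at least $j/2$ centers of $S$ have no preimage, and we use each of these at most twice. Define
\[ \gamma_o:=\sum_{x\in V_o}w(x)\,g(x,\hat o),\qquad E:=\sum_{o\in S^\star}\big(\gamma_o-2\,\loss(y_o,\hat o)\big). \]

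\begin{claim}\label{cl:progress}
A round decreases the cost by at least $E^+/(12q)$.
\end{claim}

\begin{proof}
Fix a class $F$, let $C$ be its final set, and let $\Lambda:=\sum_{y\in F}\loss(y,c_y)$. A point with $g(x,C)>0$ is within $\delta_x-g(x,C)$ of $C$. Any other point either keeps $y_1(x)$ in $S_F$, or has both $c_{y_1(x)}$ and $\beta(x)$ available. Therefore
\[ \cost(S)-\cost(S_F)\ge\gain(C)-\Lambda. \]
The chosen scores sum to $\gain(C)-2\Lambda$. Each is nonnegative, because $c_y=y$ has score $0$. So the cost does not increase.

Suppose that $E>0$. Partition $S^\star$ into $6q$ groups so that, within a group, the centers $y_o$ are distinct and have the same color. Some group $O$ contributes at least $E/(6q)$ to $E$. Take $F$ to be its color class. For $o\in O$, the point $\hat o$ was a candidate when $y_o$ was processed. The score chosen at that time was therefore at least
\[ \sum_{x\in V_o}w(x)\big(g(x,\hat o)-g(x,C)\big)-2\,\loss(y_o,\hat o). \]
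The clusters $V_o$ are disjoint, so summing gives $\gain(C)-2\Lambda\ge E/(6q)-\gain(C)$. This rearranges to $\gain(C)-\Lambda\ge E/(12q)$.
\end{proof}

\begin{claim}\label{cl:E}
We have $E\ge(1-9/q)\cost(S)-\cost(X)-10\,\OPT$.
\end{claim}

\begin{proof}
For $x\in V_o$, Lemma~\ref{lem:proj} gives $d(x,\hat o)\le d(x,X)+2r(x)$. Hence
\[ \sum_o\gamma_o\ge(1-1/q)\cost(S)-\cost(X)-2\,\OPT. \]
Next, let $y_1(x)=y_o$. If $x\in V_o$, then $d(x,\hat o)\le\delta_x+2r(x)$, because $S\subseteq X$. If $x\in V_{o'}$ with $o'\ne o$, then $\pi(o')\ne y_1(x)$, and so $d(x,y_2(x))\le d(x,\pi(o'))\le\delta_x+2r(x)$. With \eqref{eq:backup}, both cases give
\begin{equation}\label{eq:move}
\min\{d(x,\hat o),d(x,\beta(x))\}\le\delta_x+2r(x)+2\delta_x\cdot\mathbf 1[x\text{ clashes}].
\end{equation}
Each center occurs at most twice as $y_o$. By \eqref{eq:clash}, $\sum_o\loss(y_o,\hat o)\le4\,\OPT+4\,\cost(S)/q$. The claim follows by combining the two bounds.
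\end{proof}

Put $T:=(\cost(X)+10\,\OPT)/(1-9/q)$. By the two claims, each round multiplies $(\cost(S)-T)^+$ by at most $1-1/(24q)$. Initially $\cost(S)=O(\log n)\,T$. After $O(q\log(qn))$ rounds we thus have $\cost(S)\le(1+1/q)T$. This proves the cost bound, since $(q+1)/(q-9)\le1+\epsilon$.

\subsection{Implementation}

Steps 1 and 2 take $O(qn|X|)$ time, including the tables of all $g(x,c)$ and $\loss(y,c)$. While processing a class, we maintain $g(x,C)$ for every $x\in V$ and the marginal gain of every $c\in X$. Choosing $c_y$ and scanning the points takes $O(n)$ time. Each $g(x,C)$ changes at most $q$ times, and a change is passed on to the marginal gains in $O(|X|)$ time. A class therefore takes $O(qn|X|)$ time, and a round takes $O(q^2n|X|)$. This completes the proof of Theorem~\ref{thm:restr}.

\section{Our Deterministic $k$-Median Algorithms}\label{sec:alg}

We now prove Theorem~\ref{thm:query}, together with the following general form of Theorem~\ref{thm:time}.

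\begin{theorem}\label{thm:general}
Let $D$ be an integer with $\max(k,2)\le D\le n$, and let $b:=\lceil\max(\sqrt D,D/k)\rceil$. In $\tilde O(nD)$ time, one can deterministically compute a $k$-median solution with ratio at most
\[ 2\lceil\log_b(n/D)\rceil+11\le4\log_Dn+9. \]
\end{theorem}

Theorem~\ref{thm:time} is the case $D=\min(n,\lceil k\log n\rceil)$. (When $D=n$ the ratio is $11$, and the bound in Theorem~\ref{thm:time} is never smaller than that.)

\subsection{Our Algorithms}

One level of either algorithm is given by the next lemma, whose proof is in Section~\ref{sec:level}.

\begin{lemma}\label{lem:level}
Given an assignment $\phi$, an integer $b\ge2$ and $0<\eta\le1/8$, one can deterministically compute an assignment $\phi'$ with
\[ |\phi'(V)|\le\frac{|\phi(V)|}{b}+O\Big(\frac{k\log^4n}{\eta}\Big),\qquad \cost(\phi')\le(1+4\eta)\big(\cost(\phi)+2\,\OPT\big). \]
This can be done with $\tilde O(n(k+b)/\eta)$ queries. Alternatively, it can be done in $\tilde O(n(k+b\min(b,k))/\eta)$ time.
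\end{lemma}

For Theorem~\ref{thm:query} we take $b:=D$ and use the first version of the lemma. For Theorem~\ref{thm:general} we take $b$ as stated there, set $\epsilon:=1$, and use the second version. In both cases, let $J:=\lceil\log_b(n/D)\rceil$ and $\eta:=\epsilon/(32(J+1)^2)$.

\para{Phase I:} Starting from the identity assignment, apply Lemma~\ref{lem:level} $J$ times. Let $X$ be the resulting set of centers.

\para{Phase II:} For Theorem~\ref{thm:query}, query all of $V\times X$ and let $S$ be the cheapest subset of $X$ with at most $k$ points. For Theorem~\ref{thm:general}, obtain $S$ from Theorem~\ref{thm:restr} with accuracy $1/(4J+22)$.

\para{Output:} Return $S$.

\subsection{Analysis}

\subsubsection*{Approximation Ratio}

The identity assignment has cost $0$, and $(1+4\eta)^J\le1+8\eta J$. Hence
\begin{equation}\label{eq:X}
\cost(X)\le2J(1+4\eta)^J\,\OPT\le(2J+\epsilon/2)\,\OPT.
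\end{equation}
By Lemma~\ref{lem:proj}, the exhaustive search adds at most $2\,\OPT$. For $b=D$ we have $J+1=\lceil\log_Dn\rceil$, which gives the ratio of Theorem~\ref{thm:query}. The fast algorithm has ratio at most
\[ \Big(1+\frac1{4J+22}\Big)\Big(2J+\frac12+10\Big)\le2J+11. \]
Since $b\ge\sqrt D$, we have $J\le2\log_Dn-1$, so this is at most $4\log_Dn+9$.

\subsubsection*{Query Complexity and Running Time}

There are $O(\log n)$ levels, and $1/\eta=\tilde O(1/\epsilon)$. In the first algorithm, $k+b=O(D)$. In the second, $k+b\min(b,k)=O(D)$. So Phase~I stays within the budget. Summing a geometric series gives $|X|\le n/b^J+\tilde O(k/\eta)=\tilde O(D/\epsilon)$, and so Phase~II does as well.

\subsection{Proof of Lemma~\ref{lem:level}}\label{sec:level}

Let $X:=\phi(V)$, $R:=\lambda k/\eta$ and $s_0:=b\lceil C\log^2n\rceil$ for a sufficiently large constant $C$. As in successive sampling \cite{MP02}, we settle half of the remaining points in each round. Start with $U\leftarrow V$, and repeat the following until $U$ is empty.

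\begin{enumerate}
\item Partition $U$ into \emph{layers}. The $j$th layer contains the $j$th point of $U\cap\phi^{-1}(c)$ for each center $c$ that has one. Then $\phi$ is injective on each layer, and the images of the layers are nested.
\item For each layer $P$, put $m:=|P|$ and $f(x,y):=d(x,\phi(y))$. If $m<R$, set $L(x):=\{x\}$ and $v(x):=f(x,x)$ for $x\in P$. Otherwise apply Theorem~\ref{thm:lists} to $P$ with $\ell:=\lfloor\eta m/k\rfloor$ and $s:=\min(s_0,\lfloor m/R\rfloor)$. These values satisfy $s\ge1$ and $\lambda s\le\ell\le m$.
\item Compute a set $H\subseteq X$ that meets $\phi(L(x))$ for every $x\in U$, as described below.
\item Remove from $U$ the $\lceil|U|/2\rceil$ points with the smallest $w(x)v(x)$. For each of them, let $\phi'(x)$ be a point of $H\cap\phi(L(x))$. Note that $d(x,\phi'(x))\le v(x)$.
\end{enumerate}

\para{The Number of Centers.}
By nestedness, the layers with $m<R$ use fewer than $R$ centers in total, and we put these centers in $H$. Group the other layers by the value of $\lfloor\log m\rfloor$, and let $m_i$ be the largest layer size in group $i$. The sets $\phi(L(x))$ of this group lie in a common set of $m_i$ centers, and each has size at least $\min(s_0,m_i/(4R))$. Repeatedly add to $H$ the center that meets the most sets not yet met. This adds at most $1+(m_i/s_0+4R)\ln n$ centers.

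Since $\sum_im_i\le4|X|$, we get $|H|=O(|X|\log n/s_0+R\log^2n)$. There are at most $1+\log n$ rounds, which gives the bound on $|\phi'(V)|$.

\para{The Cost.}
Call $x\in U$ \emph{unhappy} in a round if $v(x)>(1+\eta)\big(d(x,\phi(x))+2r(x)\big)$.

\begin{claim}\label{cl:happy}
In each round, at most $\eta|U|$ points are unhappy.
\end{claim}

\begin{proof}
Layers with $m<R$ have no unhappy points. In any other layer $P$, list the unhappy points of $P\cap V_o$ as $x_1,x_2,\dots$ in nondecreasing order of $d(o,\phi(x_i))$. For $i<j$, Lemma~\ref{lem:proj} gives
\[ f(x_j,x_i)=d(x_j,\phi(x_i))\le d(x_j,\phi(x_j))+2r(x_j)<v(x_j)/(1+\eta). \]
These points form an improving chain, so there are fewer than $\ell$ of them. Summing over the $k$ clusters gives at most $k\ell\le\eta|P|$.
\end{proof}

Let $A(x):=w(x)\big(d(x,\phi(x))+2r(x)\big)$, and let $A_1\ge\dots\ge A_n$ be these values over all of $V$. Their sum is $\cost(\phi)+2\,\OPT$. Put $\mu:=1-2\eta$.

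In each round, rank $U$ in nonincreasing order of $w(x)v(x)$, so that the removed points are those of rank $j>|U|/2$. Let $x$ have such a rank $j$. By Claim~\ref{cl:happy}, at least $j-\eta|U|\ge\mu j$ of the first $j$ points are not unhappy. Each of these points $y$ satisfies $(1+\eta)A(y)\ge w(y)v(y)\ge w(x)v(x)$. Therefore
\[ w(x)v(x)\le(1+\eta)A_{\lceil\mu j\rceil}. \]
Over all rounds, each rank in $\{1,\dots,n\}$ is removed exactly once. Since $A_{\lceil t\rceil}$ is nonincreasing in $t$,
\begin{equation}\label{eq:rank}
\cost(\phi')\le(1+\eta)\sum_{j=1}^nA_{\lceil\mu j\rceil}\le\frac{1+\eta}{\mu}\int_0^{\mu n}A_{\lceil t\rceil}\,dt\le(1+4\eta)\sum_{x\in V}A(x).
\end{equation}

\para{Queries and Time.}
In Step~2 we have $m/\ell\le2k/\eta$ and $s=\tilde O(b)$. The three bounds of Theorem~\ref{thm:lists} become $\tilde O(m(k+b)/\eta)$, $\tilde O(m(k+b^2)/\eta)$ and $\tilde O(mkb/\eta)$. The layer sizes sum to at most $2n$ over all rounds. The other steps make no queries. With a priority queue for the greedy choices, they take $\tilde O(nb)$ time.\qed

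\section{Our Lower Bound for Deterministic $k$-Median}\label{sec:lower}

It remains to prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}.

\subsection{The Proof Strategy}

The adversary is essentially Chang's \cite{Cha18}, described with the open and closed vertices used in \cite{CF25}. It leaves the algorithm's center at distance $h$ from almost all points, and afterwards plants a center at distance $1/2$ from almost all points. We give the full argument because we need it for growing $h$, for general $k$, and for $k$-means.

\subsection{The Adversary}

We may assume that the algorithm never repeats a query, queries only distinct points, and stops after $nD$ queries whatever the answers are. Place $k-1$ \emph{far} points at distance $n^3$ from all other points. The remaining $m:=n-k+1\ge n/2$ points form the \emph{core}. Put $\theta:=\epsilon/(80h^4)$ and $M:=\lceil6D/\theta\rceil\le7D/\theta$. The hypothesis of the theorem reads $n\ge(7/\theta)^hD^{h-1}$, and so
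\begin{equation}\label{eq:M}
2M^{h-1}\le\theta m.
\end{equation}

Split the core into a set $Z$ of $\lceil\theta m\rceil\le2\theta m$ \emph{decoys} and the set $U$ of all other points. The adversary keeps an unweighted graph $G$ on $U$, initially without edges. A vertex is \emph{open} while its degree is below $M$, and \emph{closed} afterwards. Let $\widehat G$ be $G$ together with a clique on the open vertices. A query between core points $x,y$ is handled as follows.

\para{Case 1: $x,y\in U$.}
Answer $\min(h,\dist_{\widehat G}(x,y))$. If $x$ and $y$ are connected in $\widehat G$, take a shortest path between them. It has at most one edge outside $G$, since otherwise the clique would shorten it. Add this edge, if any, to $G$.

\para{Case 2: $x$ or $y$ is a decoy.}
Answer $h-1/2$ if, for some decoy in $\{x,y\}$, this is one of the first $M$ queries that involve it. Otherwise answer $h$.

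\para{The Final Metric.}
Let $z$ be a core point of the output, or any core point if the output has none. The adversary processes all remaining pairs of $z$ with a core point as further queries. In total there are at most $nD+m\le3Dm$ queries within the core. Hence some decoy $o$ is involved in at most $6Dm/|Z|\le M$ of them, and all of these were answered $h-1/2$.

Let $G_f$ be the final graph. Let $Y$ be the set of open vertices whose distance in $G_f$ is at least $h-1$ from every vertex of $U$ that was queried with $o$. Form a weighted graph $F$ on the core from
\begin{itemize}
\item the edges of $G_f$, of length $1$;
\item an edge of length $1/2$ from $o$ to each vertex of $Y$;
\item a \emph{long} edge for each query of Case~2, whose length is the answer.
\end{itemize}
The metric on the core is $d:=\min(h,\dist_F)$. All nonzero distances in $V$ lie in $[1/2,n^3]$.

\subsection{Analysis}

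\begin{lemma}\label{lem:consistent}
The metric $d$ agrees with every answer of the adversary.
\end{lemma}

\begin{proof}
Consider a query of Case~1. The path chosen for it, if any, lies in $G_f$, so $d(x,y)$ is at most the answer. Conversely, take a simple $x$--$y$ path in $F$. If it uses a long edge, then it visits a decoy and so has a second edge. Its length is then at least $h$. Otherwise, replace its visit to $o$, if any, by the clique edge between the two adjacent vertices of $Y$. This gives a path of the same length in $\widehat G_f$. The graph $\widehat G$ only loses edges over time, so this path was present when the query was answered.

Consider a query of Case~2. Its long edge shows that $d(x,y)$ is at most the answer. Any other simple $x$--$y$ path that uses a long edge has length at least $h$. A path without long edges must have $o$ as one end and a vertex of $U$ as the other. By the definition of $Y$, its length is at least $1/2+(h-1)$, which is the answer.
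\end{proof}

The algorithm is deterministic, so on the metric $d$ it returns the same output.

\begin{lemma}\label{lem:counts}
All but $3\theta m$ core points are at distance $h$ from $z$. All but $4\theta m$ core points are at distance $1/2$ from $o$.
\end{lemma}

\begin{proof}
Edges are added only between open vertices. So $G_f$ has maximum degree at most $M$, and a ball of radius $j$ in it has at most $2M^j$ vertices. If $z\in U$, every $x\in U$ with $d(z,x)<h$ lies in the ball of radius $h-1$ around $z$. If $z$ is a decoy, there are at most $M$ such points. The first statement follows from \eqref{eq:M} and $|Z|\le2\theta m$.

Each query adds at most one edge, so at most $6Dm/M\le\theta m$ vertices are closed. At most $M\cdot2M^{h-2}\le\theta m$ further vertices of $U$ lie outside $Y$. Counting the decoys as well gives the second statement.
\end{proof}

If the output omits a far point or has no core point, it costs at least $n^3$. As $\OPT\le nh$, its ratio then exceeds $2h$. Otherwise the output consists of the far points and $z$. Comparing it with the far points and $o$, we see that its ratio is at least
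\[ \frac{(1-3\theta)h}{1/2+4\theta h}\ge2h(1-3\theta-8\theta h)\ge2h-\epsilon. \]
This proves Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The upper bounds follow from Theorem~\ref{thm:query} with $D=k$. When $\Delta\le2n^3$, a budget of $\tilde O(nk)$ queries is at most $nD$ for some $D=k\polylog n$. In the first case, take $h=\lceil1/\alpha\rceil$. Since $(h-1)\alpha<1$, Theorem~\ref{thm:lower} applies for every fixed $\epsilon$ and all large $n$. In the second case, take $\epsilon=1$ and $h=\lfloor\log n/\log(560D\log^4n)\rfloor=(1-o(1))\log n/\log k$.
\end{proof}

\section{Our Results for Deterministic $k$-Means}\label{sec:means}

We finish with the proof of Theorem~\ref{thm:means}. From now on, $\cost$, $\OPT$ and $S^\star$ refer to the squared objective, and $\rho:=\sqrt{\OPT}$. Lemma~\ref{lem:proj} and Theorem~\ref{thm:lists} do not depend on the objective.

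\subsection{Our Deterministic Algorithms for $k$-Means}

\para{The Levels.}
In Section~\ref{sec:level}, rank the points by $w(x)v(x)^2$, and put $A(x):=w(x)(d(x,\phi(x))+2r(x))^2$. Claim~\ref{cl:happy} is unchanged. The derivation of \eqref{eq:rank} now gives $\cost(\phi')\le\frac{(1+\eta)^2}{\mu}\sum_xA(x)$. By Minkowski's inequality,
\[ \sqrt{\cost(\phi')}\le(1+4\eta)\big(\sqrt{\cost(\phi)}+2\rho\big). \]
So \eqref{eq:X} becomes $\sqrt{\cost(X)}\le(2J+\epsilon/2)\rho$. By Lemma~\ref{lem:proj} and Minkowski's inequality, the exhaustive search adds at most $2\rho$ to this square root. This gives the ratio $(2\lceil\log_Dn\rceil+\epsilon)^2$.

\para{Restricted $k$-Means.}
The fast algorithm needs the following analogue of Theorem~\ref{thm:restr}.

\begin{lemma}\label{lem:restrmeans}
Within the time bound of Theorem~\ref{thm:restr}, one can find $S\subseteq X$ with $|S|\le k$ and $\sqrt{\cost(S)}\le(1+\epsilon)\big(\sqrt{\cost(X)}+20\rho\big)$.
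\end{lemma}

\begin{proof}
As before, we may assume $2\le k<|X|$. Start from the $k$-median solution of Theorem~\ref{thm:greedy} for the weights $\sqrt{w(x)}$. Comparing the $\ell_1$ and $\ell_2$ norms shows that $\sqrt{\cost(S)}\le O(\sqrt n\log n)(\sqrt{\cost(X)}+\rho)$.

Run the rounds of Section~\ref{sec:restr} with $q:=\lceil400/\epsilon\rceil$. Square every distance, including $\delta_x$, in the edge weights of Step~1 and in the definitions of Step~2. Then \eqref{eq:clash} holds with $\delta_x^2$, Claim~\ref{cl:progress} holds with the same proof, and \eqref{eq:move} is unchanged.

Write $\sigma:=\sqrt{\cost(S)}$ and $\tau:=\sqrt{\cost(X)}+2\rho$. Lemma~\ref{lem:proj} gives $\sum_o\gamma_o\ge(1-1/q)\sigma^2-\tau^2$. By \eqref{eq:move}, a point with $y_1(x)=y_o$ contributes at most
\[ w(x)\big(4\delta_xr(x)+5r(x)^2+24\delta_x^2\cdot\mathbf 1[x\text{ clashes}]\big) \]
to $\loss(y_o,\hat o)$. Here we used $8\delta_xr(x)\le16\delta_x^2+r(x)^2$. The Cauchy--Schwarz inequality now gives
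\[ E\ge(1-97/q)\sigma^2-16\sigma\rho-20\rho^2-\tau^2. \]
Suppose that $\sigma>(1+\epsilon)(\tau+18\rho)$. Then $\sigma-18\rho\ge\tau+\epsilon\sigma/2$, and so
\[ \sigma^2-16\sigma\rho-20\rho^2\ge\sigma(\sigma-18\rho)\ge\tau^2+\epsilon\sigma^2/2. \]
Thus $E\ge\epsilon\sigma^2/4$, and the round multiplies the cost by at most $1-\epsilon/(48q)$. This can happen only $O(q\epsilon^{-1}\log n)$ times, and the cost never increases. We therefore run that many rounds.
\end{proof}

Using Lemma~\ref{lem:restrmeans} in Phase~II with accuracy $1/(4J+42)$ gives the ratio $(2J+21)^2$. With $D=\min(n,\lceil k\log n\rceil)$, this is at most the first bound in Theorem~\ref{thm:means}.

\subsection{Our Lower Bound for Deterministic $k$-Means}

We use the adversary of Section~\ref{sec:lower} with the same parameters. An output that omits a far point or has no core point has ratio at least $n^6/(nh^2)\ge4h^2$. For any other output, Lemma~\ref{lem:counts} gives a ratio of at least
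\[ \frac{(1-3\theta)h^2}{1/4+4\theta h^2}\ge4h^2(1-20\theta h^2)=4h^2-\epsilon. \]
The threshold $4\lceil1/\alpha\rceil^2$ follows as in Corollary~\ref{cor:exact}.

\end{document}
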